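# The Price of Depth in Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning recommends alterations that bring a future outcome into a desired region with high posterior probability. Finding joint alterations exactly is known to be hard for arbitrary lists of sampled models, but it has been unclear how good an approximation can be. We study linear models with a known graph, independent Gaussian posteriors on the mechanisms, given noise covariances, and a symmetric desired region with a fixed number of facets. We measure an approximation by the factor by which it must *widen* that region. Under the randomized Exponential Time Hypothesis (ETH), at each fixed graph depth $L$, the best factor attainable in polynomial time with an exponent independent of $L$ is
$$\kappa^{L}e^{\pm O(\sqrt L)},\qquad \kappa=\max_{\sigma>0}\exp\big(-\mathbb E\ln|1+\sigma\gamma|\big)\approx1.278,\quad \gamma\sim\mathcal N(0,1).$$
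For large $L$, any smaller base requires time $N^{2^{\Omega(L)}}$ on inputs of length $N$, even for a scalar outcome. The matching algorithm is unconditional, but its running time has a non-explicit constant factor depending on $L$. Convex objectives of the outcome distribution do not guarantee the optimum: they can incur base $1.505$.

## 1 Introduction

When a learned model warns of an undesired outcome, the next question is what to do about it. Qin, Wang and Zhou [1] formalized this as the avoiding undesired future (AUF) problem. Their framework keeps a posterior over structural rehearsal models (SRMs) and seeks an alteration whose posterior success probability reaches a threshold. They proved that the sampled form of this search has no polynomial-time algorithm unless P = NP, and called for approximate solutions.

Their hardness theorem leaves two questions open. It allows an arbitrary list of models, whereas Bayesian ridge regression on a known graph gives a Gaussian posterior. It also places no limit on approximation. Later work gives exact solutions in special cases [2] and tractable surrogate objectives [3, 4, 5]. To our knowledge, the best guarantee that efficient algorithms can offer under parameter uncertainty was not known.

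Consider a plant manager who divides material among many production lines. Each line has $L$ stages, and the gain of each stage is known only through a posterior. A single line multiplies $L$ uncertain gains, so its typical output can be exponentially smaller than its mean. If the material is spread over very many lines, the total output is close to the mean. Keeping the output small may thus require using only a few lines, and choosing them is a combinatorial problem. We show that this effect determines the approximability of the whole class.

In the setting of the abstract, our contributions are the following.

1. **Lower Bound.** Under randomized ETH, for $2\le a\le2^L$, no algorithm running in time $O(N^a)$ achieves widening $\kappa^L\exp(-C\sqrt{L\ln a})$. This holds even if success probability $0.99$ is attainable and only $0.01$ is requested.
2. **Matching Algorithm.** For every fixed depth, a randomized algorithm achieves widening $\kappa^L\exp(O(\sqrt L))$ in polynomial time, with an absolute exponent. It reaches success probability $0.99$ in the widened region whenever $0.01$ is attainable in the original one.
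3. **Limit of Convex Surrogates.** On an explicit example, every convex objective determined by the outcome distribution has a minimizer that needs widening $\nu^L\exp(-O(\sqrt L))$, where $\nu\approx1.506$.

## 2 Structural Rehearsal Models with Gaussian Posteriors

A rehearsal graph divides the variables into bi-directional cliques, which are ordered by directional edges [1]. As in Thm. 6 of [1], we fix the $k$ variables to be altered and search for their values. In the altered graph, we call a clique *free* if its variables are neither observed nor altered.

**Definition 1** (Gaussian instance). An instance consists of an altered rehearsal graph, an observed context $\mathbf x$, a bounded box $\Delta\subset\mathbb R^k$ of alteration values, and the following data.

1. Each free clique obeys $\mathbf V_i=\boldsymbol\beta_i^T\mathbf{PA}_i+\boldsymbol\varepsilon_i$. The coefficients $\boldsymbol\beta_i$ are Gaussian with given mean and covariance, and the noise $\boldsymbol\varepsilon_i$ is centered Gaussian with given covariance. All the $\boldsymbol\beta_i$ and $\boldsymbol\varepsilon_i$ are independent.
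2. The desired region for the outcome $\mathbf Y$ is $\mathcal S=\{\mathbf y:|\mathbf m_j^T(\mathbf y-\mathbf y_0)|\le1\text{ for all }j\in[s]\}$.

All numbers are rational, and $N$ denotes the input length.

This is the form of posterior that Bayesian ridge regression gives once the noise levels are fixed. Both experiments in [1] have $s=1$.

**Definition 2** (Depth). Observed and altered variables have level $0$. The level of a free clique is one more than the largest level among its parents, or $1$ if it has none. The *depth* $L$ is the largest level.

The coefficients and noise at level $l$ are an affine function of a standard Gaussian vector $g^l$. The *layers* $g^1,\dots,g^L$ are independent.

**Definition 3** (Layered function). A function of $g=(g^1,\dots,g^L)$ is *layered* if it is affine in each layer when the others are fixed.

Let $f_{\mathbf z,j}(g)=\mathbf m_j^T(\mathbf Y-\mathbf y_0)$ under the alteration $\mathbf z\in\Delta$, and let $\mathbf f_{\mathbf z}=(f_{\mathbf z,j})_{j\in[s]}$. By induction on levels, each $f_{\mathbf z,j}$ is layered in $g$ and affine in $\mathbf z$. For functions of $g$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, summed over coordinates for vectors.

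## 3 The Widened AUF Problem

We widen $\mathcal S$ about its center, a scaling that also appears in the proof of Thm. 7 of [1]. Let
$$P_\lambda(\mathbf z)=\mathbb P\big(\max_j|f_{\mathbf z,j}|\le\lambda\big).$$
Then $P_1$ is the posterior success probability in the constraint (6) of [1].

**Definition 4** (Widened AUF). An algorithm *solves* $\mathrm{AUF}(\lambda;\tau,\tau')$ if, whenever some $\mathbf z^*\in\Delta$ has $P_1(\mathbf z^*)\ge\tau$, it returns with probability at least $2/3$ a point $\mathbf z\in\Delta$ with $P_\lambda(\mathbf z)\ge\tau'$.

Fix $\delta\in(0,1/2)$. Our lower bound concerns the easy choice $(\tau,\tau')=(1-\delta,\delta)$, and our algorithm handles the demanding choice $(\delta,1-\delta)$. Together they cover all thresholds in $[\delta,1-\delta]$. In running times, $O(\cdot)$ may hide any dependence on $L$, $s$ and $\delta$.

*Randomized ETH* asserts that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{\epsilon_0n}\mathrm{poly}(n)$.

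Two constants appear throughout. With $\gamma\sim\mathcal N(0,1)$, they are
$$\ln\kappa=\max_{\sigma>0}\big(-\mathbb E\ln|1+\sigma\gamma|\big),\qquad v=\sup_{(a,b)\ne(0,0)}\operatorname{Var}\ln|a+b\gamma|. \tag{1}$$
Appendix A shows that $v<\infty$ and that the maximum is attained at $\sigma_*\approx0.765$.

## 4 The Approximation Threshold

### 4.1 Hardness of Approximate Alteration

**Theorem 5.** *Assume randomized ETH. For every $\delta$ there is a constant $C$ such that, for all $L\ge2$ and $2\le a\le2^L$, no randomized algorithm running in time $O(N^a)$ solves $\mathrm{AUF}(\lambda;1-\delta,\delta)$ at depth $L$ with*
$$\lambda=\kappa^L\exp\big(-C\sqrt{L\ln a}\big).$$
*This holds even when $Y$ is scalar, $\mathcal S$ is an interval, the graph has no bi-directional edges, and the edge coefficients and noise variables are independent with positive variances.*

The reduction builds one production line for each set of a set-cover instance. A small cover lets the agent use few lines, and the outcome then has size about $\kappa^{-L}$. If there is no small cover, every fractional cover spreads a constant amount of material very thinly, and that part contributes its mean.

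### 4.2 Erasing Gaussian Coordinates

The lower bound uses averaging to remove randomness from the outcome. The next lemma limits the damage that removing randomness can do.

**Lemma 6.** *Let $F$ be layered, and obtain $H$ from $F$ by setting some Gaussian coordinates to zero. If $\mathbb P(|F|\le2)\ge\delta/2$ and $\mathbb P(|H|\ge t)\ge\delta/2$ for some $t>0$, then*
$$t\le2\kappa^L\exp\big(\sqrt{8vL/\delta}\big).$$

An algorithm therefore need not find the best alteration. It suffices to find one whose outcome resembles the best outcome with some coordinates erased.

### 4.3 Perturbation and Refitting

We reach such an alteration through random test functions. Let $h$ be layered and let $\pi$ be a partition of $[L]$. For each part $B\in\pi$, independently draw a fresh sample $\tilde g_B$ of the layers outside $B$ and a uniform sign $\zeta_B$. Define
$$\varphi_B(g^B)=h(g^B,\tilde g_B)+\zeta_B,\qquad \psi_{h,\pi}=\prod_{B\in\pi}\varphi_B. \tag{2}$$
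The function $\psi_{h,\pi}$ is layered. Evaluating it takes at most $L$ rehearsals, each of which splices layers from two posterior samples.

The key fact is that a bad outcome $h$ generates tests that detect its difference from any good outcome $f$.

**Lemma 7.** *Let $\lambda_\delta=4\kappa^L\exp(\sqrt{8vL/\delta})$. For all $L$, $R$ and $\delta$ there is $\eta>0$, independent of the dimensions of the layers, with the following property. If $f$ and $h$ are layered with $\|f\|,\|h\|\le R$, and*
$$\mathbb P(|f|\le1)\ge\delta,\qquad\mathbb P(|h|>\lambda_\delta)\ge\delta,$$
*then $\sum_\pi\mathbb E\langle f-h,\psi_{h,\pi}\rangle^2\ge\eta$.*

Alg. 1 perturbs the current outcome by a test and refits the alteration. For a vector-valued function $\mathbf u$, the routine $\mathrm{FIT}(\mathbf u)$ draws $M=2\cdot9^L(sk+s+1)^2T^4$ fresh samples $g_i$. It returns a minimizer over $\Delta$ of $\sum_i|\mathbf f_{\mathbf z}(g_i)-\mathbf u(g_i)|_2^2$, which is a convex quadratic program.

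> **Algorithm 1** Perturbation and refitting
>
> **Input:** a Gaussian instance, $\delta$, and an integer $T$
>
> 1. Run $3T^{T^2+1}$ independent trials. In each trial, set $\mathbf z\leftarrow\mathrm{FIT}(\mathbf 0)$ and repeat the following $T^2$ times.
>    - Record $\mathbf z$.
>    - Choose $j\in[s]$, a partition $\pi$ and $\omega\in\{\pm1/T\}$ uniformly.
>    - Draw $\psi=\psi_{h,\pi}$ for $h=f_{\mathbf z,j}$, and set $\mathbf z\leftarrow\mathrm{FIT}(\mathbf f_{\mathbf z}+\omega\psi\mathbf e_j)$.
> 2. For $\lambda=\lambda_{\delta/(2s)}$, estimate $P_\lambda$ at all recorded points to within $\delta/4$, with overall confidence $0.95$.
>
> **Output:** the recorded point with the largest estimate

**Theorem 8.** *There are absolute constants $a_0$ and $C$ with the following property. For all $L$, $s$ and $\delta$ there is an integer $T$ such that Alg. 1 runs in time $O(N^{a_0})$ and solves $\mathrm{AUF}(\lambda;\delta,1-\delta)$ on Gaussian instances of depth $L$ with*
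$$\lambda=\kappa^L\exp\big(C\sqrt{sL/\delta}\big).$$

### 4.4 Discussion

The two theorems give the following threshold.

**Corollary 9.** *Assume randomized ETH, and fix $s$, $\delta$ and $\tau,\tau'\in[\delta,1-\delta]$.*

1. *For each fixed $a\ge a_0$, the least widening achievable in time $O(N^a)$ at depth $L$ is $\kappa^Le^{\pm O(\sqrt L)}$.*
2. *For each $\kappa'\in[1,\kappa)$ there is $c>0$ such that, for all large $L$, widening $(\kappa')^L$ cannot be achieved in time $O(N^{2^{cL}})$.*

For the second part, take $a=2^{cL}$ in Thm. 5 with $c$ small. The case $\kappa'=1$ shows that, without widening and with unrestricted depth, the success probability has no polynomial-time constant-factor approximation.

These results have limits. Lemma 7 is proved by compactness, so we have no explicit bound on $T$, and Alg. 1 is not a practical method. The threshold describes fixed depth and growing width; the hard instances have far more alterable variables than levels. The lower bound needs randomized ETH, which is stronger than P ≠ NP. The upper bound does not cover uncertain graphs, posteriors on noise covariances, or asymmetric regions.

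## 5 Related Work

The closest result is Thm. 6 of [1], which rules out exact optimization over arbitrary model lists. Hardness for finite scenario lists is also known in chance-constrained programming [6]. Thm. 5 instead concerns a product of Gaussians on one known graph, and it allows a large loss in both probability and tolerance. On the algorithmic side, Du et al. [2] give optimal alterations under their CARE condition, with a closed form for scalar outcomes. That setting has fixed coefficients and hence a Gaussian outcome. Surrogate objectives are used in [3, 4, 5], including the mean absolute deviation from the center of $\mathcal S$ [4]. Conditional value-at-risk is the standard convex surrogate for chance constraints [7].

Several of our ingredients have earlier sources. The number $\ln\kappa$ is the Shannon control capacity of a centered Gaussian actuator, introduced by Ranade and Sahai [8]. Lemma 6 adapts their converse argument. The gap for parameterized set cover is due to Karthik, Laekhanukit and Manurangsi [9], and Lemma 11 is a special case of Lin's construction [10].

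De and Servedio [11] decomposed Gaussian polynomials into nearly Gaussian pieces. Herry, Malicet and Poly [12] and Assaad [13] studied the resulting limits, and Jones [14] gave an ultraproduct regularity lemma. Steps 2 and 4 in the proof of Lemma 7 are a layered version of this theory. Our tests resemble the dual functions of regularity theory [15]. What we add is that spliced rehearsals identify a set of these pieces closed under multiplication. This turns the structure theory into an optimization algorithm whose loss matches a hardness bound.

## 6 A Comparison with Convex Surrogates

One might hope that a single convex program attains the threshold. The following example shows that objectives such as mean squared error, mean absolute error and conditional value-at-risk cannot guarantee it. With $\gamma_{\mathrm E}$ denoting Euler's constant, let
$$\nu=\frac{\mathbb E|\gamma|}{\exp(\mathbb E\ln|\gamma|)}=2\sqrt{e^{\gamma_{\mathrm E}}/\pi}\approx1.506.$$

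**Proposition 10.** *For every $\delta$ there is a constant $C$ such that, for every $L\ge2$, some instance of depth $L$ with scalar outcome has the following two properties.*

1. *Some alteration has $P_1\ge1-\delta$.*
2. *Let $J$ be a convex function on $\Delta$ that attains its minimum and depends on $\mathbf z$ only through the distribution of $Y$. Then some minimizer of $J$ has $P_\lambda\le\delta$ for $\lambda=\nu^Le^{-C\sqrt L}$.*

## 7 Conclusion

For Gaussian instances of fixed depth, randomized ETH determines how far joint alteration can be approximated. Each additional level costs a factor of about $1.278$ in tolerance, and this rate is attainable. Convex objectives of the outcome distribution can lose exponentially more. An explicit bound on the constant in Thm. 8 remains open.

## A Gaussian Polynomials: Tools and Constants

We use three published results. Let $f$ be a nonzero polynomial of degree at most $d$ in standard Gaussians.

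- **Hypercontractivity** [16]. For $q\ge2$, $\|f\|_q\le(q-1)^{d/2}\|f\|$. In particular, $\mathbb Ef^4\le9^d\|f\|^4$.
- **Anti-concentration** [17]. For an absolute constant $C_0$, $\mathbb P(|f|\le\epsilon\|f\|)\le C_0d\,\epsilon^{1/d}$. In particular, $\ln|f|$ is square integrable.
- **Fourth moment theorem** [18, 19]. Consider a sequence of vectors whose components are multiple Wiener integrals of fixed orders, with covariance tending to the identity. Suppose that, for each component of order $d$, the contractions of its symmetric kernel with itself of orders $1,\dots,d-1$ tend to zero in norm. Then the vectors converge in law to a standard Gaussian vector.

To bound $v$, rescale $a+b\gamma$ to have law $\mathcal N(\mu,1)$ with $|\mu|\le1$, or $\mathcal N(1,\sigma^2)$ with $\sigma\le1$. These laws have uniformly bounded second moments and uniformly bounded densities on $[-1/2,1/2]$. Hence $v<\infty$.

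To evaluate $\kappa$, put $\mu=1/\sigma$ and $x=\mu/\sqrt2$. Let $D(x)=e^{-x^2}\int_0^xe^{t^2}dt$ be Dawson's function, which satisfies $D'=1-2xD$. The derivative of $\mathbb E\ln|\mu+\gamma|$ in $\mu$ is $\sqrt2D(x)$. Therefore $\ln\mu-\mathbb E\ln|\mu+\gamma|$ has derivative $D'(x)/\mu$, and it is largest at the unique positive maximizer $x_0\approx0.92414$ of $D$. This gives $\sigma_*=1/(\sqrt2x_0)\approx0.765$ and
$$\ln\kappa=\ln(\sqrt2x_0)+\tfrac12(\gamma_{\mathrm E}+\ln2)-2\int_0^{x_0}D(t)\,dt\approx0.24536.$$

## B Proofs

### B.1 Proof of Theorem 5

We first prove the form of the set-cover gap that we need.

**Lemma 11** (after [9, 10]). *Fix integers $p$ and $K$. From a 3-CNF formula on $n$ variables, one can construct in time $2^{n/p}\mathrm{poly}(n)$ at most $p2^{\lceil n/p\rceil}$ sets over $\mathrm{poly}(n)$ elements. If the formula is satisfiable, $p$ of the sets cover all elements. Otherwise, no $K$ of them do.*

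*Proof.* Split the variables into $p$ nearly equal groups. There is one set for each assignment $b$ to a single group. An element is a pair $(J,c)$, where $J$ is a set of at most $K^2$ variables and $c$ maps $\{0,1\}^J$ to the clauses. The set $b$ contains $(J,c)$ if some $y\in\{0,1\}^J$ agrees with $b$ on their common variables and $b$ makes a literal of $c(y)$ true.

The $p$ pieces of a satisfying assignment cover every element: take $y$ to be its restriction to $J$.

Suppose the formula is unsatisfiable, and take at most $K$ sets. Choose $J$ to contain a distinguishing variable for each pair of them from the same group. For each $y$, the chosen sets that agree with $y$ come from different groups, so they extend to a full assignment. Let $c(y)$ be a clause that this assignment falsifies. None of the chosen sets contains $(J,c)$. □

**Construction.** Fix a rational $\sigma\in[1/2,1]$ with $m:=\mathbb E\ln|1+\sigma\gamma|\le-\ln\kappa+1/L$. For an integer $p\ge2$, put
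$$\alpha=\frac{\sqrt\delta}{14},\qquad\rho=\frac{\alpha\delta}8,\qquad\theta=\frac{\alpha^2}{2^L(p+1)},\qquad K=\Big\lceil\frac{p+1}\theta\Big\rceil,$$
and apply Lemma 11.

The context is $X=1$. There is an altered variable $z_b\in[0,1]$ for each set $b$, and an altered variable $z'_e\in[0,p]$ for each element $e$. At level one, define
$$U_0=\sum_bz_b-pX,\qquad U_e=\sum_{b\ni e}z_b-z'_e-X.$$
For each set $b$, build a chain $V_{b,0}=z_b$ and $V_{b,l}=\xi_{b,l}V_{b,l-1}$ for $1\le l<L$. The outcome is
$$Y=\sum_b\xi_{b,L}V_{b,L-1}+\gamma_0U_0+\sum_e\gamma_eU_e.$$
Here the $\xi_{b,l}\sim\mathcal N(1,\sigma^2)$ and the $\gamma_0,\gamma_e\sim\mathcal N(0,1)$ are independent. The depth is $L$. For now, the remaining coefficients are deterministic and there is no noise.

**Satisfiable formulas.** Let $(z_b)$ be the indicator of a cover by $p$ sets, and let $z'_e=\sum_{b\ni e}z_b-1$. All the $U$ variables vanish, so $Y$ is a sum of $p$ products of $L$ gains.

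There is an absolute $C_1$ with $\ln\mathbb E|1+\sigma\gamma|^q\le qm+C_1q^2$ for all $q\ge0$. This follows from Taylor's theorem for $q\le1$, and from $\|1+\sigma\gamma\|_q\le1+\sqrt q$ for $q\ge1$. Chernoff's inequality gives
$$\mathbb P\Big(\sum_l\ln|\xi_{b,l}|>Lm+t\Big)\le\exp\big(-t^2/(4C_1L)\big).$$
By a union bound, $\mathbb P(|Y|\le r_0)\ge1-\delta/2$, where
$$r_0=p\,\kappa^{-L}\exp\Big(1+2\sqrt{C_1L\ln(2p/\delta)}\Big).$$
Fix a rational $r\in[r_0,2r_0]$.

**Unsatisfiable formulas.** We claim that every alteration has $\mathbb P(|Y|\le\rho)\le\delta/4$. Call a set $b$ *heavy* if $z_b>\theta$, and *light* otherwise. Condition on the magnitudes $|\xi_{b,l}|$ for all heavy $b$ and all $l<L$. This determines
$$Q^2=\sum_{b\text{ heavy}}V_{b,L-1}^2+U_0^2+\sum_eU_e^2.$$

Suppose $Q\ge\alpha$. Given everything except the coefficients on edges into $Y$, the outcome is Gaussian with standard deviation at least $\alpha/2$. So $|Y|\le\rho$ has probability at most $2\rho/\alpha=\delta/4$.

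Suppose $Q<\alpha$. Then $\sum_bz_b<p+1$, so there are at most $K$ heavy sets, and they miss some element $e$. Since $\sum_{b\ni e}z_b=1+z'_e+U_e>1/2$, the light sets have total weight above $1/2$. The terms of $Y$ are conditionally independent, and they behave as follows.

- A heavy term has nonnegative mean. Indeed, given its magnitude, a $\mathcal N(1,\sigma^2)$ variable is at least as likely to be positive as negative, and the signs are independent. The variance of the term is at most $2V_{b,L-1}^2$.
- A light term has mean $z_b$ and variance at most $2^Lz_b^2\le2^L\theta z_b$.
- A term $\gamma_eU_e$ has mean zero and variance $U_e^2$, and likewise for $\gamma_0U_0$.

Thus $Y$ has conditional mean above $1/2$ and conditional variance at most $2Q^2+2^L\theta(p+1)\le3\alpha^2$. Since $\rho<1/4$, Chebyshev's inequality bounds the probability of $|Y|\le\rho$ by $48\alpha^2\le\delta/4$. This proves the claim.

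**Positive variances.** Give each deterministic coefficient and each noise variable variance $\epsilon^2$. The outcome is a sum over polynomially many paths, and each summand changes by $O(\epsilon)$ in $L^2$, uniformly over $\Delta$. So an inverse-polynomial $\epsilon$ ensures that, for every alteration, $Y$ changes by more than $\min(r,\rho/2)$ with probability at most $\delta/4$.

Set $\mathcal S=[-2r,2r]$. A satisfiable formula now gives $\max P_1\ge1-\delta$. An unsatisfiable formula gives $\max P_\lambda\le\delta/2$ for every $\lambda\le\rho/(4r)$.

**Running time.** Suppose an $O(N^a)$ algorithm solves $\mathrm{AUF}(\lambda;1-\delta,\delta)$ for such a $\lambda$. Run it with a time limit and estimate $P_\lambda$ at its output by sampling. With repetition, this decides satisfiability with bounded error in time $2^{O(an/p)}\mathrm{poly}(n)$, where the constant in the exponent is absolute. Taking $p=\lceil ca\rceil$, with $c$ large in terms of $\epsilon_0$, contradicts randomized ETH. Finally, $\ln2\le\ln a\le L$ gives $\rho/(4r)\ge\kappa^L\exp(-C\sqrt{L\ln a})$ for a constant $C$ depending only on $\delta$ and $\epsilon_0$. □

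### B.2 Proof of Lemma 6

A nonzero layered function $G$ is Gaussian, possibly with zero variance, given all layers but one. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\ln|G|\le\sum_l\mathbb E\operatorname{Var}\big(\ln|G|\bigm|(g^{l'})_{l'\ne l}\big)\le vL. \tag{3}$$

Let $F_l$ be $F$ with the chosen coordinates erased in layers $1,\dots,l$. Then $F_0=F$ and $F_L=H$. Since $H\ne0$, no $F_l$ is zero.

Condition on all coordinates except those erased in layer $l$. Then $F_l$ is fixed, and $F_{l-1}-F_l$ is a centered Gaussian. By (1), $\mathbb E\ln|F_{l-1}|\ge\mathbb E\ln|F_l|-\ln\kappa$. Summing over $l$ gives
$$\mathbb E\ln|H|\le\mathbb E\ln|F|+L\ln\kappa.$$
By (3) and Chebyshev's inequality, the hypotheses imply
$$\mathbb E\ln|F|\le\ln2+\sqrt{2vL/\delta},\qquad\mathbb E\ln|H|\ge\ln t-\sqrt{2vL/\delta}.$$
Combining these three inequalities proves the lemma. □

### B.3 Proof of Lemma 7

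**Step 1: the covariance of the tests.** For nonempty $A\subseteq[L]$, let $\mathcal H_A$ be the Hilbert space of layered functions of $(g^l)_{l\in A}$. For disjoint $B$ and $C$, multiplication identifies $\mathcal H_B\otimes\mathcal H_C$ with $\mathcal H_{B\cup C}$.

Write $uu^*$ for the operator $w\mapsto\langle u,w\rangle u$. Let $\Gamma=hh^*+11^*$ on $\mathcal H_{[L]}$, and let $\Gamma_B$ be its partial trace over the layers outside $B$. Expanding $h$ in an orthonormal basis of those layers shows that $\mathbb E\,\varphi_B\varphi_B^*=\Gamma_B$. Every $\Gamma_B$ has trace $1+\|h\|^2$. Define
$$\Sigma_A=\sum_{\pi\text{ partition of }A}\ \bigotimes_{B\in\pi}\Gamma_B.$$
These positive semidefinite operators have norms bounded in terms of $L$ and $R$. The sum in the lemma equals $\langle f-h,\Sigma_{[L]}(f-h)\rangle$.

For disjoint nonempty $B$ and $C$, and a constant $c=c(L,R)$, we have
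$$\Sigma_A\succeq11^*,\qquad\Sigma_{[L]}\succeq hh^*,\qquad\Sigma_B\otimes\Sigma_C\preceq\Sigma_{B\cup C}, \tag{4}$$
$$\langle uu',\Sigma_{B\cup C}\,uu'\rangle\le c\,\|u'\|^2\langle u,\Sigma_Bu\rangle\qquad(u\in\mathcal H_B,\ u'\in\mathcal H_C). \tag{5}$$
Each inequality in (4) follows by dropping positive semidefinite terms. The left side of (5) is at most $\|u'\|^2\langle u,(\operatorname{Tr}_C\Sigma_{B\cup C})u\rangle$. Tracing $C$ out of the term indexed by $\pi$ gives a power of $1+\|h\|^2$ times the term of $\Sigma_B$ indexed by the restriction of $\pi$ to $B$. This proves (5).

**Step 2: atoms.** Suppose the lemma fails. Then there are pairs $(f_n,h_n)$, in layers of varying dimensions, that satisfy its hypotheses and have $\langle f_n-h_n,\Sigma_{[L]}(f_n-h_n)\rangle\to0$.

Fix a nonprincipal ultrafilter on the integers; all limits below are taken along it. Let $\mathbf H_A$ be the Hilbert space of bounded sequences $(u_n)$, with $u_n$ in the $n$-th space $\mathcal H_A$ and inner product $\lim\langle u_n,u'_n\rangle$, modulo null sequences. The operators $\Sigma_A$ and the products $\mathbf H_B\times\mathbf H_C\to\mathbf H_{B\cup C}$ act termwise and continuously. Write $f=(f_n)$ and $h=(h_n)$.

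For $|A|=1$, let $\mathbf P_A$ be the orthogonal complement of $1$ in $\mathbf H_A$. For $|A|\ge2$, let $\mathbf P_A$ be the orthogonal complement of all products $\mathbf H_B\mathbf H_C$, where $A$ is the disjoint union of nonempty $B$ and $C$. Elements of $\mathbf P_A$ are *atoms with support $A$*. A *monomial* is a product of atoms with pairwise disjoint supports; the empty product is $1$. By induction on $|A|$, the monomials supported in $A$ span a dense subspace of $\mathbf H_A$.

**Step 3: visible atoms.** Let $\mathbf K_A=\ker\Sigma_A$ and $\mathbf W_A=\mathbf K_A^\perp$, which is the closure of the range of $\Sigma_A$. By (4) and our assumption,
$$1\in\mathbf W_A,\qquad h\in\mathbf W_{[L]},\qquad f-h\in\mathbf K_{[L]}.$$
Thus $h$ is the orthogonal projection of $f$ onto $\mathbf W_{[L]}$. Moreover,
$$\mathbf K_B\mathbf H_C\subseteq\mathbf K_{B\cup C},\qquad\mathbf W_B\mathbf W_C\subseteq\mathbf W_{B\cup C}. \tag{6}$$
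The first inclusion follows from (5). For the second, let $r\in\mathbf K_{B\cup C}$. By (4), $(\Sigma_B\otimes\Sigma_C)r_n\to0$. So $r$ is orthogonal to every product $(\Sigma_Bu)(\Sigma_Cu')$, and hence to $\mathbf W_B\mathbf W_C$.

Call an atom *visible* if it lies in $\mathbf P_A\cap\mathbf W_A$. We claim that $\mathbf W_A$ is the closed span of the monomials in visible atoms supported in $A$.

These monomials lie in $\mathbf W_A$ by (6). For the reverse inclusion we use induction on $|A|$. The case $|A|=1$ follows from $1\in\mathbf W_A$. For $|A|\ge2$, let $w\in\mathbf W_A$ be orthogonal to all products $\mathbf W_B\mathbf W_C$ over splittings of $A$. By (6), $w$ is also orthogonal to every product with a factor in a kernel. So $w$ is orthogonal to all products, which means it is a visible atom. The inductive hypothesis, applied to $\mathbf W_B$ and $\mathbf W_C$, completes the claim.

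**Step 4: atoms are asymptotically Gaussian.** For each $A$, choose an orthonormal basis of $\mathbf P_A$ that extends an orthonormal basis of $\mathbf P_A\cap\mathbf W_A$. We show that any finite family of distinct basis atoms converges in law to independent standard Gaussians.

Let $w=(w_n)\in\mathbf P_A$ and $l\in A$. Averaging $w_n$ over $g^l$ projects it orthogonally onto the functions that do not depend on $g^l$. These functions are products with the factor $1\in\mathcal H_{\{l\}}$, so the projection tends to zero. We may therefore take $w_n$ to be linear and homogeneous in each layer of $A$. It is then a multiple Wiener integral of order $|A|$.

Let $M_n$ be the coefficient tensor of $w_n$, written as a matrix along a splitting $(B,C)$ of $A$. Then $\|M_n\|_{\mathrm{op}}\to0$, since otherwise the top singular vectors would give a product correlated with $w$. Each nontrivial self-contraction of the symmetric kernel of $w_n$ is a bounded combination of index permutations of matrices $M_nM_n^T$. Also
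$$\|M_nM_n^T\|_{\mathrm F}\le\|M_n\|_{\mathrm{op}}\|M_n\|_{\mathrm F}\to0.$$
Atoms with different supports are uncorrelated, and basis atoms with the same support are orthonormal in the limit. The fourth moment theorem gives the stated convergence. It applies along the ultrafilter because a failure would give an ordinary subsequence contradicting it.

By hypercontractivity, all joint moments converge as well. Hence distinct monomials in basis atoms are orthonormal. By Steps 2 and 3, they form an orthonormal basis of $\mathbf H_{[L]}$, and those using only visible atoms form a basis of $\mathbf W_{[L]}$.

**Step 5: the contradiction.** Choose a finite part $F(w)$ of the expansion of $f$ with $\|f-F(w)\|^2<\delta/2$. Here $F$ is a polynomial in finitely many basis atoms $w$. Let $H$ be $F$ with the non-visible atoms set to zero. Projecting onto $\mathbf W_{[L]}$ gives $\|h-H(w)\|^2<\delta/2$.

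Group the atoms by the largest element of their support. The supports within a monomial are disjoint, so each monomial has at most one atom from each group. Thus $F$ is layered with respect to these $L$ groups.

Let $\boldsymbol\gamma$ be a standard Gaussian vector indexed by these atoms. Chebyshev's inequality and Step 4, applied to closed sets, give
$$\mathbb P(|F(\boldsymbol\gamma)|\le2)\ge\delta/2,\qquad\mathbb P(|H(\boldsymbol\gamma)|\ge\lambda_\delta-1)\ge\delta/2.$$
Lemma 6 yields $\lambda_\delta-1\le\lambda_\delta/2$. This is impossible because $\lambda_\delta\ge4$. □

### B.4 Proof of Theorem 8

Let $P_1(\mathbf z^*)\ge\delta$, and write $\mathbf f^*=\mathbf f_{\mathbf z^*}$. By anti-concentration,
$$\|\mathbf f^*\|\le R:=\sqrt s\,(C_0L/\delta)^L.$$
Put $\delta'=\delta/(2s)$ and $\lambda=\lambda_{\delta'}$. Call $\mathbf z$ *good* if $P_\lambda(\mathbf z)\ge1-\delta/2$, and write $d(\mathbf z)=\|\mathbf f_{\mathbf z}-\mathbf f^*\|^2$. All constants below depend only on $L$, $s$ and $\delta$.

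**One fit.** In a call $\mathrm{FIT}(\mathbf u)$, the coordinates of $\mathbf u$ and of every $\mathbf f_{\mathbf z}$ lie in a space of layered functions of dimension at most $sk+s+1$. Let $\hat G$ be the empirical Gram matrix of an orthonormal basis of this space. Hypercontractivity gives
$$\mathbb E\|\hat G-I\|_{\mathrm F}^2\le9^L(sk+s+1)^2/M=1/(2T^4).$$
So, with probability at least $1/2$, empirical squared norms on this space are correct within a factor $1\pm T^{-2}$.

Projection onto a convex set does not increase the empirical distance to any point of that set. Hence, with probability at least $1/2$, the output $\mathbf z'$ satisfies
$$d(\mathbf z')\le(1+3T^{-2})\|\mathbf u-\mathbf f^*\|^2, \tag{7}$$
provided $T\ge2$. In particular, a trial starts with $d\le2R^2$ with probability at least $1/2$.

**One step.** Suppose $\mathbf z$ is not good and $d(\mathbf z)\le2R^2$. Then some coordinate $h=f_{\mathbf z,j}$ has $\mathbb P(|h|>\lambda)\ge\delta'$. Put $r=f_j^*-h$, so that $\|r\|\le2R$.

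Apply Lemma 7 with norm bound $3R$ and parameter $\delta'$. For a uniformly random partition, it gives $\mathbb E\langle r,\psi\rangle^2\ge\eta'$ for a constant $\eta'>0$. By independence and Jensen's inequality,
$$\mathbb E\big[\|\psi\|^4\bigm|\pi\big]=\prod_{B\in\pi}\mathbb E\|\varphi_B\|^4\le\prod_{B\in\pi}\mathbb E(h+\zeta_B)^4.$$
Hypercontractivity bounds the right side by a constant $\Lambda$.

Let $E$ be the event that $|\langle r,\psi\rangle|\ge c$ and $\|\psi\|\le1/c$. Then
$$\eta'\le c^2+4R^2c^2\Lambda+4R^2c^{-2}\,\mathbb P(E).$$
Fix $c>0$ so small that the first two terms total at most $\eta'/2$. Then $\mathbb P(E)\ge\eta'c^2/(8R^2)$.

Call the step *lucky* if it chooses this $j$, the event $E$ occurs, $\omega$ has the sign of $\langle r,\psi\rangle$, and (7) holds. Choose
$$T\ge\max\Big\{2,\ c^{-3},\ \frac{12R^2}c,\ \frac{32sR^2}{\eta'c^2}\Big\}.$$
Then the step is lucky with conditional probability at least $1/T$. On a lucky step,
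$$\|\mathbf u-\mathbf f^*\|^2\le d(\mathbf z)-\frac{2c}T+\frac1{c^2T^2}\le d(\mathbf z)-\frac cT.$$
By (7),
$$d(\mathbf z')\le d(\mathbf z)-\frac cT+\frac{6R^2}{T^2}\le d(\mathbf z)-\frac c{2T}.$$

**All trials.** A run of $T^2$ lucky steps would reduce $d$ by $cT/2\ge6R^2$, which is impossible. So a trial that starts with $d\le2R^2$ and stays lucky must record a good point. Each trial therefore records one with probability at least $\frac12T^{-T^2}\ge T^{-T^2-1}$. Some trial does so with probability at least $1-e^{-3}>0.95$.

If the final estimates are accurate, the output has $P_\lambda\ge1-\delta$. The overall probability of success is at least $0.9$, and $\lambda=4\kappa^L\exp(4\sqrt{vsL/\delta})$.

**Running time and precision.** The algorithm solves a constant number of convex quadratic programs, each with $k$ variables and $O(k^2)$ samples. Each sample needs a constant number of forward evaluations of the SRM. By Hoeffding's inequality, the final estimates need only a constant number of samples. All these tasks take polynomial time with an absolute exponent.

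In the bit model, round the Gaussian draws, covariance square roots and iterates to polynomially many bits. Except with probability $0.01$, all evaluations then have arbitrarily small prescribed error, uniformly over $\Delta$. This adds to (7) a term that can be made smaller than $c/(8T)$. Each lucky step still reduces $d$ by $c/(4T)$, which suffices. Validating at threshold $2\lambda$ then guarantees $P_{4\lambda}\ge1-\delta$, and the constant $C$ absorbs the factor $4$. □

### B.5 Proof of Proposition 10

Let $W$ be a product of $L-1$ independent standard Gaussians. Then $\mu:=\mathbb E|W|=(2/\pi)^{(L-1)/2}$ and $\mathbb EW^2=1$. Put $A=\sup_{t>0}t\,\mathbb P(|W|>t)$. Splitting the tail integral of $|W|$ at $\mu/4$ and $4/\mu$ gives
$$\mu\le\mu/4+A\ln(16/\mu^2)+\mu/4.$$
Since $\ln(16/\mu^2)<2L$, there is $t>0$ for which $q=\mathbb P(|W|>t)$ satisfies $tq\ge\mu/(4L)$.

Take $k=\lceil\ln(2/\delta)/q\rceil$ and $\Delta=[0,1]^k$. With independent copies $W_i$ of $W$ and independent standard Gaussians $\gamma_0,\dots,\gamma_k$, let
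$$Y=\sum_{i=1}^kz_iW_i\gamma_i+\gamma_0\Big(\sum_{i=1}^kz_i-1\Big).$$
As in Appendix B.1, this is an instance of depth $L$, built from $k$ chains and one further level-one variable.

For $\mathbf z=\mathbf e_1$, the outcome is a product of $L$ standard Gaussians. By (3), it satisfies $|Y|\le r_0:=\exp(L\,\mathbb E\ln|\gamma|+\sqrt{vL/\delta})$ with probability at least $1-\delta$. Set $\mathcal S=[-r,r]$ for a rational $r\in[r_0,2r_0]$. This gives the first property.

The distribution of $Y$ is invariant under permutations of the coordinates of $\mathbf z$. Averaging a minimizer of $J$ over these permutations gives a minimizer with equal coordinates. For this minimizer, given the $W_i$, the outcome is a centered Gaussian.

If $\sum_iz_i\le1/2$, its standard deviation is at least $1/2$. Otherwise each $z_i$ exceeds $1/(2k)$. With probability at least $1-\delta/2$ some $|W_i|$ exceeds $t$, and the standard deviation is then at least $t/(2k)$. In both cases, with probability at least $1-\delta/2$, it is at least
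$$\varsigma=\frac{\mu}{8L\,(1+\ln(2/\delta))}.$$
Hence $\mathbb P(|Y|\le\delta\varsigma/2)\le\delta$. Finally, $\delta\varsigma/(2r)\ge\nu^Le^{-C\sqrt L}$ for a constant $C$ depending only on $\delta$. □
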